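# Almost all entropic matroids over a prime alphabet are linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matroid is *$p$-entropic* if its rank function is the joint entropy, in base $p$, of random variables that each take at most $p$ values. Abbe and Spirkl asked whether these matroids are linear when $p$ is prime. For every fixed prime $p$, we prove that almost all of them are: among the $p$-entropic matroids on $\{1,\dots,n\}$, the fraction not representable over $\mathbb F_p$ is $O(n^2p^{-n/2})$. We also determine their number asymptotically. It is $p^{n^2/4+O(n)}$, while only $2^{O(n^{5/3}\log^2 n)}$ of them are 3-connected and not representable over $\mathbb F_p$. An application to ideal secret sharing is given.

## 1 Introduction

The coordinates of a uniformly random word of a linear code are random variables whose joint entropies form the rank function of a matroid. Nonlinear codes can have the same property, and over nine symbols they produce a matroid that no field represents [19]. Abbe and Spirkl [1] asked whether this can happen when the number of symbols is prime. The published answers, for $p\le5$, rely on forbidden minors or on the classification of small Latin squares. Here we answer the question for almost all matroids, for every prime.

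### 1.1 Definitions

We follow Oxley [17], and write $X+x$ for $X\cup\{x\}$. In a matroid $M=(E,r)$, let
$$\sqcap(X,Y)=r(X)+r(Y)-r(X\cup Y),\qquad \lambda(X)=\sqcap(X,E-X).$$
Sets are *skew* if the rank of their union is the sum of their ranks. For disjoint $X$ and $Y$, let $\kappa(X,Y)$ be the minimum of $\lambda(Z)$ over $X\subseteq Z\subseteq E-Y$. The matroid is *3-connected* if $\lambda(X)\ge\min(2,|X|,|E-X|)$ for all $X$. Its simplification and cosimplification are $\mathrm{si}(M)$ and $\mathrm{co}(M)$.

Throughout, $p$ is a fixed prime. The word "bounded" and the notation $O(\cdot)$ allow dependence on $p$ and on the parameters of the statement being proved, but not on the matroid.

### 1.2 Entropic Matroids

For $C\subseteq\mathbb F_p^E$, let $C_X$ be the projection of $C$ to $X$. We call $C$ a *code for $M$* if $|C_X|=p^{r(X)}$ for all $X\subseteq E$. These are the almost affine codes of [19], and they need not be linear. Any set whose projections all have size a power of $p$ is a code for some matroid. A matroid is $p$-entropic if and only if it has a code [1].

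The words that agree with a given word on $X$ form a *fibre* over $X$. Every such fibre projects to a code for $M/X$ [1, 19], so $p$-entropic matroids are closed under minors. A fibre over a hyperplane $H$ has $p$ words, and each coordinate outside $H$ takes every value once on it. If some sets are skew in $M/X$, then the projection of a fibre over $X$ to their union is the product of its projections to each of them.

To *relabel* a code is to apply a permutation of $\mathbb F_p$ in each coordinate.

### 1.3 Results

Let $G_n=\Theta(p^{n^2/4})$ be the number of subspaces of $\mathbb F_p^n$.

**Theorem 1.** *For every fixed prime $p$, the number of $p$-entropic matroids on $[n]$ is*
$$\bigl(1+O(n^2p^{-n/2})\bigr)\frac{G_n}{(p-1)^{n-1}}.$$
*All but an $O(n^2p^{-n/2})$ fraction of them are $\mathbb F_p$-representable and have only codes that are linear after relabelling.*

Among 3-connected matroids, exceptions are much rarer. Let $\mathcal S$ be the class of $p$-entropic matroids with no $\mathrm{PG}(2,p)$-minor.

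**Theorem 2.** *For every fixed prime $p$, the class $\mathcal S$ has $2^{O(n^{5/3}\log^2n)}$ members on $[n]$. It contains every 3-connected $p$-entropic matroid that is not $\mathbb F_p$-representable.*

We do not claim that the exceptional sets are empty. The main difficulty is to obtain any singly exponential bound. Counting codes does not give one, since for $p\ge5$ a single circuit has doubly exponentially many codes [18].

Section 4 treats matroids with a projective plane minor. Section 5 bounds the number of ways to add a coordinate to a code. This lets us count codes when there is no large 3-separation (Section 6), and split the matroid when there is one (Section 7).

## 2 Further Related Literature

Every $q$-entropic matroid is $\mathbb F_q$-representable for $q=2,3$ [2, 1]. Kalantari and Khazaei proved this for $q=4$ [12] and $q=5$ [13]. As reported in [13], Beimel, Ben-Efraim, Farràs and Moya independently treated $q=4$ and showed that 6-entropic matroids are regular. For primes $p\ge7$, we know of no earlier bound $2^{\mathrm{poly}(n)}$ on the number of $p$-entropic matroids. Nelson [16] proved such a bound for matroids representable over some field. When the alphabet is unrestricted, recognizing entropic matroids is undecidable [14].

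Several ideas below come from earlier work. Lemma 4 is the classical argument that produces a group from quasigroups, which Matúš [15] applied to matroids. Section 5 adapts Duke's notion of freedom [7] to nonlinear codes. Geelen and Whittle [10, 11] used freedom, together with the absence of large free spikes, to control linear representations over prime fields. The growth rate theorem was used to find short circuits in [5]. Lemma 18 is a version of protrusion replacement [3].

## 3 Minors of Entropic Matroids

We need the following known results. Those without a citation are in [17].

- **(M1)** (Tutte) If $M$ is connected, then $M\backslash x$ or $M/x$ is connected for every $x$. Hence $M$ has a connected minor on any prescribed subset.
- **(M2)** (Bixby) If $M$ is 3-connected, then $\mathrm{si}(M/x)$ or $\mathrm{co}(M\backslash x)$ is 3-connected for every $x$.
- **(M3)** (Linking) For disjoint $X,Y$, there is an independent set $I\subseteq E-(X\cup Y)$, skew to $X$ and skew to $Y$, with $\sqcap_{M/I}(X,Y)=\kappa(X,Y)$.
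- **(M4)** (Seymour; see [6]) If $K$ is a largest circuit of a connected matroid $M$, then all circuits of $M/K$ are smaller than $K$.
- **(M5)** (Growth rates [8]) Suppose that a minor-closed class omits some $U_{2,\ell}$ and, for every prime power $q$, some $\mathbb F_q$-representable matroid. Then its simple members of rank $k$ have $O(k^2)$ elements.
- **(M6)** (Geelen and Whittle [9]) A 3-connected matroid with a $\mathrm{PG}(2,p)$-minor has at most one linear code over $\mathbb F_p$, up to scaling coordinates.

We also recall that if a scaling of coordinates preserves a linear code with a connected matroid, then it is multiplication by a scalar.

**Lemma 3.** *A $p$-entropic matroid has no $U_{2,p+2}$- or $U_{p,p+2}$-minor. A simple matroid of rank $k$ has at most $p^k$ elements if it or its dual is $p$-entropic.*

*Proof.* The first minor is excluded in [1]. A code for the second would have $p^p$ words at pairwise distance at least three. This is impossible, as a Hamming ball of radius one in $\mathbb F_p^{p+2}$ has $p^2+p-1>p^2$ words. The last statement follows from Kung's bound for matroids with no $U_{2,p+2}$-minor [17]. ∎

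A set of bijections between two sets is *sharply transitive* if every pair (input, output) is realized by exactly one member.

**Lemma 4.** *Let $Q_1,Q_2,Q_3$ have size $p$. Let $\Gamma_{12},\Gamma_{23},\Gamma_{13}$ be sharply transitive sets of bijections $Q_i\to Q_j$ with $\Gamma_{23}\Gamma_{12}\subseteq\Gamma_{13}$. Then each $Q_i$ can be identified with $\mathbb F_p$ so that all three sets consist of the translations.*

*Proof.* Identify the $Q_i$ so that $\Gamma_{12}$ and $\Gamma_{23}$ contain the identity. The three sets are then equal and closed under composition. They form a transitive group of order $p$. ∎

Finally, the Cauchy–Davenport theorem gives the following.

**(CD)** If $\alpha_1,\dots,\alpha_p\in\mathbb F_p$ are nonzero, then every element of $\mathbb F_p$ equals $\sum_{i\in S}\alpha_i$ for some $S$ with $1\in S\subseteq[p]$.

## 4 The Case of a Projective Plane Minor

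This section establishes the second assertion of Theorem 2, in the following form.

**Theorem 5.** *If $M$ is 3-connected and has a $\mathrm{PG}(2,p)$-minor, then every code for $M$ is linear after relabelling.*

**Lemma 6.** *Let $C$ be a code for $M$, let $e$ be neither a loop nor a coloop, and suppose that $L=C_{E-e}$ is linear. Then some linear form on $L$, used as coordinate $e$, gives a linear code for $M$. If this form is unique up to a scalar, then $C$ is linear after relabelling $e$.*

*Proof.* Coordinate $e$ is a nonconstant function $f$ on $L$. Let $\Xi\ne\emptyset$ be the set of nonzero linear forms whose characters occur in the Fourier expansion of some complex function of $f$. Let $V_S$ be the span of the coordinates in $S\subseteq E-e$. If $S$ spans $e$, then $f$ depends only on these coordinates, so $\Xi\subseteq V_S$. Otherwise $f$ is independent of them, so $\Xi\cap V_S=\emptyset$. Thus every member of $\Xi$ gives a code for $M$. If all members are proportional to $\xi$, then $f$ is a bijective function of $\xi$. ∎

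**Lemma 7.** *Every code for $\mathrm{PG}(2,q)$ is linear after relabelling. In particular, this matroid is $p$-entropic only if $q=p$.*

*Proof.* Take a basis $a,b,c$. Let $\beta,\gamma,\delta$ range over the other points of the lines $ab,bc,ac$, respectively. Each value of coordinate $\beta$ defines a bijection from the values of $a$ to those of $b$. These form a sharply transitive set $\Gamma_\beta$. Define $\Gamma_\gamma$ and $\Gamma_\delta$ similarly. If $\beta,\gamma,\delta$ are collinear, then $\Gamma_\gamma\Gamma_\beta\subseteq\Gamma_\delta$.

By Lemma 4, we may assume that for one collinear triple $\beta_0,\gamma_0,\delta_0$, all three sets equal the translation group $\Gamma$. Let $\sigma\in\Gamma_\beta$. The line through $\beta$ and $\gamma_0$ gives $\Gamma_\beta=\Gamma\sigma$, and the line through $\beta$ and $\delta_0$ gives $\Gamma_\beta=\sigma\Gamma$. So $\sigma$ normalizes $\Gamma$ and is affine. Hence coordinate $\beta$ is a function of one linear form in $a,b,c$. The same holds for every $\gamma$ and $\delta$.

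Any remaining point lies on lines $c\beta$ and $a\gamma$. Its coordinate is therefore invariant under two independent translations of $\mathbb F_p^3$, so it too is a function of one linear form. ∎

*Proof of Theorem 5.* We use induction, starting from Lemma 7. By Seymour's splitter theorem [17], some $M\backslash e$ or $M/e$ is 3-connected and has a $\mathrm{PG}(2,p)$-minor. Both of these matroids are connected. Let $C$ be a code for $M$. In the first case, we may assume that $C_{E-e}$ is linear.

In the second case, we may assume that the fibre $e=0$ projects to a linear code $L$. Let $w\in C_{E-e}$ come from another fibre. Then $w_S\in L_S$ if and only if $S$ does not span $e$. Hence $L\times\{0\}$ and $(w,1)$ span a linear code for $M$. By (M6), two such codes differ by a scaling. This scaling preserves $L$, so it is scalar on $E-e$. Thus $L+\langle w\rangle$ does not depend on $w$, and by its size it equals $C_{E-e}$.

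In both cases $C_{E-e}$ is linear. By (M6) and the connectivity of $M\backslash e$, the form in Lemma 6 is unique up to a scalar. ∎

## 5 Extensions of a Code

In this section $M$ is $p$-entropic, $e$ is not a coloop, and $N=M\backslash e$. A code for $M$ is then the graph of a function on a code for $N$. We count first the possible matroids, and then the possible functions.

**Lemma 8.** *Fix a code $C$ for $N$ and a set $S\subseteq E(N)$. At most $p^{|S|}$ matroids $M$ in which $S$ spans $e$ have a code that projects to $C$.*

*Proof.* For each such $M$, choose a function $f_M$ giving such a code, and let $g_M=\exp(2\pi if_M/p)$. If $M\ne M'$, then some set $T$ spans $e$ in exactly one of them, say $M$. On each fibre over $T$, the function $g_M$ is constant and $g_{M'}$ sums to zero. So the $g_M$ are pairwise orthogonal. They all depend only on the coordinates in $S$. ∎

Let $\nu(M)$ be the maximum, over codes $C$ for $N$, of the number of functions on $C$ whose graph is a code for $M$. Clearly $\nu(M)\le p^{p^{r(N)}}$.

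Call $x\in E(N)$ *tied* if every subset of $E(N)$ that spans $e$ also spans $x$. The tied elements form a flat of $N$. We always form minors of $N$ by contracting a set and deleting a coindependent set, and we perform the same operations in $M$. In this way $e$ never becomes a coloop, and tied elements stay tied.

**Lemma 9.** *Deleting a non-coloop of $N$, or contracting an element that is not tied, does not decrease $\nu$. Every circuit of $N$ has at most $p$ tied elements.*

*Proof.* Deleting a non-coloop is injective on the code. If $x$ is not tied, then some hyperplane $H$ of $N$ spans $e$ and avoids $x$. Each function counted by $\nu$ is constant on the fibres over $H$, and each of these contains a word with $x=0$. So the function is determined by its values on those words.

If a circuit has $p+1$ tied elements, take a minor of $N$ in which they form a circuit and are the only elements. With $e$, this gives $U_{p,p+2}$. ∎

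**Lemma 10.** *If $N$ is 3-connected, then it has boundedly many tied elements.*

*Proof.* Let $F$ be a large set of tied elements. We may assume that no proper 3-connected minor of $N$ contains $F$.

*Step 1: circuits have bounded size.* If $x$ is not tied, then $x\notin\mathrm{cl}(F)$, so $\mathrm{si}(N/x)$ can be chosen to contain $F$. By minimality and (M2), $\mathrm{co}(N\backslash x)$ is 3-connected and cannot be chosen to contain $F$. Hence there is a triad $\{x,a_x,b_x\}$ with $a_x,b_x\in F$.

Let $K$ be a circuit. For each $x\in K$ that is not tied, we may assume that $a_x\in K$. Fix $a\in K\cap F$, and let $K_a$ be the set of these $x$ with $a_x=a$. Suppose that $\{a,x_1,\dots,x_p\}$ is coindependent for distinct $x_i\in K_a$. Then the $b_{x_i}$ are distinct, and some circuit contains $a$ and no $x_i$. This circuit contains every $b_{x_i}$, contrary to Lemma 9. So $r^*(K_a)\le p$, and Lemma 3 gives $|K|\le\ell$, where $\ell=p+p^{p+1}$.

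*Step 2: many components.* Contract a largest circuit, pass to the non-loop component with the most elements of $F$, and repeat. By (M4), this can be done at most $\ell$ times. At most $\ell^2$ elements are contracted, so at most $p^{\ell^2}$ become loops. If $F$ is large enough, then at some stage the contracted set $Z$ leaves as many non-loop components meeting $F$ as we wish. Call them $P_1,P_2,\dots$, and choose $a_i\in P_i\cap F$.

*Step 3: triples attached to a line.* Let $D_i\subseteq P_i$ be a cocircuit containing $a_i$. We have $\kappa(D_i,E(N)-P_i)\ge2$. As $P_i$ is a component of $N/Z$, (M3) gives a set $I_i\subseteq P_i-D_i$, independent in $N/Z$, with $\sqcap_{N/I_i}(D_i,Z)\ge2$. Extend $I_i$ to a basis of $P_i-D_i$ in $N/Z$. By submodularity, the inequality persists. So $D_i$ has rank at least three in $N/I_i$, and it contains an independent triple $T_i=\{a_i,b_i,c_i\}$ of that matroid.

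Contract all the $I_i$, and fix a code for the resulting minor of $M$. Since $|Z|$ is bounded, we may assume that its projections to $Z\cup T_1,\dots,Z\cup T_{p+1}$ are identical. Pass to the minor on the union of these sets. Contract a subset of $Z$ that extends $T_1$ to a basis of $Z\cup T_1$. Now $Z$ has rank two and is spanned by each $T_i$. Delete what remains of $Z$.

The values of $Z$ divide $\mathbb F_p^3$ into $p^2$ classes, each consisting of $p$ triples that differ in every coordinate. Our code consists of all sequences of $p+1$ triples from a common class.

*Step 4: linearity.* Words that repeat one triple show that $\{a_1,b_1,a_2,b_2\}$ does not span $T_1\cup T_2$, which has rank four. So the independent set $\{a_1,b_1,a_2\}$ spans $b_2$. This means that the bijection from $a$ to $b$ given by the class of $(a,b,c)$ does not depend on $c$. The same holds for the other two pairs of coordinates. The three sets of bijections satisfy Lemma 4. After relabelling, the words are therefore
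$$(v_i,\ v_i+\beta,\ v_i+\gamma)_{i\le p+1},\qquad v_i,\beta,\gamma\in\mathbb F_p.$$

By Lemma 6, $e$ is represented by a form $\sum\alpha_iv_i+\mu\beta+\mu'\gamma$. Since $a_i$ is tied, $\alpha_i\ne0$. By (CD), choose $S$ with $1\in S\subseteq[p]$ and $\sum_{i\in S}\alpha_i=\mu$. Take $\beta=1$ and $\gamma=0$, with $v_i=-1$ for $i\in S$ and $v_i=0$ otherwise. The zeros of this word form a hyperplane that avoids $a_1$. The form vanishes on the word, so this hyperplane spans $e$. This contradicts that $a_1$ is tied. ∎

We can now describe where a large value of $\nu$ must come from.

**Lemma 11.** *For each $m\ge3$, if $\nu(M)$ is sufficiently large, then one of the following holds.*

1. *$N$ has more than $m$ components of positive rank.*
2. *There is an extension $N^\tau$ of $N$ by an element $\tau$, and there are distinct components $P_0,\dots,P_m$ of $N^\tau/\tau$, each spanning $\tau$. Moreover, $N$ has a minor $N'=N/T\backslash U$ that consists of triangles $\{t,x_i,y_i\}$ with $x_i,y_i\in P_i$ for $1\le i\le m$. Here $\{t,x_1,\dots,x_m\}$ is a basis of $N'$, each $x_i$ is tied in $N'$, and $T+t$ spans $\tau$.*

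*In either case, $N$ has $m+1$ disjoint nonempty sets all of whose unions have $\lambda\le1$.*

The extension $N^\tau$ is not required to be entropic.

*Proof.* We use the Cunningham–Edmonds decomposition [17]. Each component of $N$ with at least three elements is a 2-sum of *nodes* along a tree. Each node has at least three elements and is a circuit, a cocircuit, or *rigid*, meaning 3-connected with at least four elements. No two circuits are adjacent, and no two cocircuits are adjacent.

Adjacent nodes share a *virtual* element, and the other elements are *real*. The *branch* of a virtual element at a node is the set of real elements beyond it. By (M1), we can reduce a branch to any one of its elements, which then takes the place of the virtual element.

*Step 1: reduction.* Apply the following moves as long as possible. Here $x$ is a real element of a node $R$ whose set of virtual elements is $V$.

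- (a) If $R$ is a cocircuit, or is rigid of rank two, delete $x$.
- (b) If $R$ is a circuit with at least two real elements and $x$ is not tied, contract $x$.
- (c) Suppose that $R$ is rigid of rank at least three, $x$ is not tied, and $x\notin\mathrm{cl}_R(V)$. If $\mathrm{si}(R/x)$ is 3-connected, contract $x$ and simplify the node by deleting real elements. Otherwise delete $x$.

After each move, restore the decomposition by splitting off series classes, suppressing two-element nodes and merging adjacent circuits. By Lemma 9, $\nu$ does not decrease.

We claim that cocircuit nodes never merge, and that new ones have three elements. This needs checking only for the deletion in (c). There $\mathrm{co}(R\backslash x)$ is 3-connected, so a cocircuit node appears only if this matroid is $U_{1,3}$. Then $R^*$ has rank three and is covered by three lines through $x$.

Since $\mathrm{si}(R/x)$ is not 3-connected, $R/x$ has a 2-separation $(X,Y)$ with $|X|,|Y|\ge3$, both of whose sides span $x$ in $R$. In $R^*$, each of $X$ and $Y$ has rank two and does not span $x$. So each meets all three lines. Thus all three series classes of $R\backslash x$ have two elements, and all neighbours of the new node are circuits. This proves the claim.

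*Step 2: the final nodes.* When no move applies, a node with $|V|\le2$ has a tied element, unless it is a triangle with exactly one real element. Hence every leaf, and so every branch, contains a tied element. By Lemmas 9 and 10, each circuit or rigid node has boundedly many elements that are virtual or tied. These elements span the node.

*Step 3: paths are short.* Suppose that the tree has a long path. Replace each branch off the path by a tied element. Of any two consecutive interior nodes, one now has a tied element, and one is not a cocircuit. Choose $2p+2$ interior nodes with tied elements, with a non-cocircuit node between any two of them.

By (M1), reduce each chosen node to a connected matroid on a tied element and its two virtual elements. The result is a triangle or $U_{1,3}$. We can also suppress any interior node by reducing it to its two virtual elements, and we can reduce each end node to one real element.

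If $p+1$ chosen nodes give triangles, suppress all other interior nodes. This leaves a circuit with $p+1$ tied elements. Otherwise, keep $p+2$ copies of $U_{1,3}$. Between consecutive copies, reduce one non-cocircuit node to a triangle, and suppress the other interior nodes. The real elements of these $p+1$ triangles are each spanned by two tied elements, so they are tied. They also lie in a common circuit. Both cases contradict Lemma 9.

*Step 4: conclusion.* If (1) fails and all cocircuit nodes have at most $m$ elements, then the final matroid has bounded rank, so $\nu$ is bounded. We may therefore assume that some cocircuit node has more than $m$ elements, all virtual.

By Step 1, this node descends from a cocircuit node of the original $N$, and distinct branches lie in distinct original branches. Choose $m+1$ of them, and call the original branches $P_0,\dots,P_m$. Adding $\tau$ to the original node gives $N^\tau$, with the stated components.

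In the final matroid, reduce the branch inside $P_0$ to one element $t$. For $i\ge1$, take a tied element $x_i$ of the branch inside $P_i$, and a circuit through $x_i$ and the virtual element. This circuit has at least three elements, since the neighbouring node is not a cocircuit. Reduce it to a triangle. Removing everything else gives $N'$. Some circuit of $N$ inside $T\cup\{t,x_1,y_1\}$ meets both $P_0$ and $P_1$. Its part in $P_0$ spans $\tau$, so $T+t$ spans $\tau$. ∎

## 6 The Case of No Large 3-Separation

Call a partition $(A,B)$ of $E$ *$s$-large* if $\lambda(A)\le2$ and $|A|,|B|>s$. When there is no such partition, we can count the codes themselves.

**Theorem 12.** *Fix $s\ge2p+6$. The 3-connected members of $\mathcal S$ on $[n]$ with no $s$-large partition have $2^{O(n^{5/3}\log^2n)}$ codes in total.*

We need an order in which to remove the elements. A matroid is *$s$-solid* if every partition with $\lambda\le2$ has a side of rank at least $r(M)-s$. Loops and parallel elements do not affect this property. It passes from a spanning restriction to the whole matroid. Also, if $M/I$ is $s$-solid, then $M$ is $(s+|I|)$-solid.

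**Lemma 13.** *Let $s\ge2p+6$. An $s$-solid matroid $M$ with no $U_{p,p+2}$-minor has an ordered basis $f_1,f_2,\dots$ such that every $M/\{f_1,\dots,f_i\}$ is $2s$-solid.*

*Proof.* It suffices to find a nonempty independent set $I$ with $|I|\le s$ such that $M/I$ is $s$-solid. We may assume that $M$ is simple and $r(M)>s$. Let $c=p+1$.

*Case 1: $M$ is not $c$-solid.* There is a partition $(A,B)$ with $\lambda(A)\le2$ and $c<r(M)-r(B)\le s$. Possibly after shrinking $A$, we will find a nonempty basis $I$ of $M/B$ with the following property: in $M/I$, the set $A-I$ has rank at most one, or has rank two and contains a triangle.

If some $A'\subseteq A$ has $\lambda(A')\le1$ and a nonspanning complement, replace $A$ by $A'$ and take any basis of $M/B$. Otherwise $A$ contains no cocircuit of size at most two. If $A$ were independent, then $M^*|A$ would be a line with more than $p+1$ points, which is excluded. So $A$ contains a circuit $K$, and $\kappa(K,B)=2$.

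Contract the set given by (M3) for $K$ and $B$. Then contract a maximal independent subset of $K$ skew to $B$. What remains of $K$ is a triangle spanned by $B$. Extend the contracted set to a basis $I$ of $M/B$.

Now let $(X,Y)$ be a partition of $M/I$ with $\lambda\le2$. One side, say $X$, spans $A-I$. Put $Y_0=Y-A$. Then
$$r_M(Y_0)\le r_{M/I}(Y),\qquad r_M(E-Y_0)=r_{M/I}(X)+|I|.$$
So $\lambda_M(Y_0)\le2$. Since $M$ is $s$-solid, $X$ or $Y$ has rank at least $r(M/I)-s$ in $M/I$.

*Case 2: $M$ is $c$-solid.* Let $R$ be a minimal spanning restriction that is $c$-solid. It has no loops, and it has a circuit because its rank exceeds $2c+1$. Let $x$ lie in a circuit. If $R/x$ is $s$-solid, take $I=\{x\}$. If $R\backslash x$ is $s$-solid, take the set given by Case 1 for $R\backslash x$.

Otherwise, let $(X_1,Y_1)$ and $(X_2,Y_2)$ be partitions that violate $s$-solidity in $R\backslash x$ and $R/x$. Submodularity gives the Bixby–Coullard inequality
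$$\lambda_R(X_1\cap X_2)+\lambda_R(Y_1\cap Y_2)\le\lambda_{R\backslash x}(X_1)+\lambda_{R/x}(X_2)+1\le5.$$
So one of these two intersections has $\lambda_R\le2$. Its rank is less than $r(R)-s$, and hence at most $c+2$, since $R$ is $c$-solid. The same holds for one of $X_1\cap Y_2$ and $Y_1\cap X_2$. The union of these two sets is one of $X_1,Y_1,X_2,Y_2$, and it has rank at most $2c+4\le s$. The corresponding partition therefore does not violate $s$-solidity, a contradiction. ∎

*Proof of Theorem 12.* Let $n\ge4$, and apply Lemma 13 to $M^*$. Remove the elements of $M$ one at a time, as follows. Contract a coloop if there is one. Otherwise, if there is a series pair, contract a member of it that is not one of the $f_i$. Otherwise delete the next $f_i$. We follow a code along this sequence, taking the fibre with value $0$ at each contraction.

Every matroid in the sequence has a $2s$-solid dual. This dual is simple, or is a restriction of a single-element contraction of a simple matroid. By Lemma 3, every partition with $\lambda\le2$ has a side with at most $p^{2s+3}$ elements. After any one further deletion, the same holds for partitions with $\lambda\le1$. So Lemma 11 bounds $\nu$ by a constant $k$ for all extensions of these matroids and of their single-element deletions.

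We rebuild the code by reversing the sequence. There are $n^{O(n)}$ choices for the order of the elements, the kinds of steps, and the series pairs. Restoring a coloop involves no choice. Suppose that we restore $b$ in series with $a$. The $p$ fibres over $b$ are codes for the known smaller matroid, and they have the same known projection away from $a$. So there are at most $k^p$ choices.

Let $\ell=\lceil n^{2/3}\rceil$. Call $f_i$ *long* if it lies in no circuit of size at most $\ell$ when it is deleted. By Lemma 8, there are at most $kp^n$ ways to restore a long element, and at most $k(np)^\ell$ ways to restore any other $f_i$. It remains to show that the set $L$ of long elements has size $O(n^{2/3}\log^2n)$.

Let $B$ be the basis of $M$ complementary to the $f_i$. Every circuit in $B\cup L$ has more than $\ell$ elements, as one sees from its first $f_i$. Each set $B+f+f'$ has corank two and contains at most $p+1$ circuits. Thus $O(n^2)$ circuits in $B\cup L$ have at most two elements of $L$, and each has at least $\ell-1$ elements of $B$. A greedy choice gives a set $S\subseteq B$ of size $O(n\log n/\ell)$ that meets all of them.

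In $M/(B-S)$, the restriction to $L$ is simple and has rank at most $|S|$. By Lemmas 3 and 7, (M5) applies to $\mathcal S$. Hence $|L|=O(|S|^2)$, as required. ∎

## 7 The Case of a Large 3-Separation

Here we describe the matroid by two smaller matroids, without describing its code.

**Theorem 14.** *There are constants $s\ge2p+6$ and $s'\ge1$ with the following property. Let $M\in\mathcal S$ be 3-connected, with $n$ elements and an $s$-large partition. Then, for some $1\le j\le n/2$, the matroid $M$ is determined by a $j$-element subset of $E$, a bounded number of bits, and two members of $\mathcal S$. These have at most $j+s'$ and at most $\min(n-1,n-j+s')$ elements, respectively.*

In the next four lemmas, $C$ is a code for $M$ and $(A,B)$ is a partition with $\lambda(A)=2$. The *type* of $X\subseteq A$ is the function $Y\mapsto\sqcap(X,Y)$ on subsets of $B$. It is zero if $\sqcap(X,B)=0$, and it equals the type of $A$ if $\sqcap(X,B)=2$. If $\sqcap(X,B)=1$, we call $X$ *partial*. Partial subsets of $B$ are defined symmetrically.

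A *witness* for a partial set $X$ is a partial $Y\subseteq B$ with $\sqcap(X,Y)=1$. If $X$ has no witness, then $\sqcap(X,Y)=1$ exactly when $\sqcap(A,Y)=2$. Enlarging a partial set to a maximal one preserves its type, and a maximal partial subset of $A$ is a hyperplane of $M|A$.

**Lemma 15.** *Partial sets with a common witness have the same type. The partial subsets of $A$ that have a witness fall into at most $p+1$ types.*

*Proof.* Fix a word of $C$. Let $W(X)$ be the projection to $B$ of its fibre over $X$. Then $W(A)\subseteq W(X)$ and $|W(X)_Y|=p^{r(Y)-\sqcap(X,Y)}$.

Let $Y$ be a witness for $X$. Comparing sizes shows that $W(X)$ is the set of all $b\in C_B$ with $b_Y\in W(A)_Y$. This proves the first assertion. If $X'$ is partial and has another type, then $\sqcap(X',Y)=0$, so $W(X')$ projects uniformly onto $C_Y$. Hence $W(X)\cap W(X')$ has size $p^{r(B)-2}$, and it equals $W(A)$. The sets $W(X)-W(A)$ for different types with witnesses are thus disjoint. There are at most $(p^2-1)/(p-1)$ of them. ∎

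Let $m=p^3+p^2$. By a *flower* we mean disjoint sets $P_0,\dots,P_m$ such that:

- each $P_i$, and the union of all of them, has $\lambda\le2$;
- $\sqcap(P_0,P_1\cup\dots\cup P_m)\le1$;
- in $M/P_0$, the sets $P_1,\dots,P_m$ are skew and have positive rank.

A flower always has an element that can be contracted without losing the relevant types.

**Lemma 16.** *Suppose that $A$ is the union of a flower. Then there is $x\in A-\mathrm{cl}(B)$ such that every type with a witness is the type of a partial set containing $x$.*

*Proof.* Choose $x_i\in P_i-\mathrm{cl}(P_0)$ for $i\ge1$. These are independent, so at most two lie in $\mathrm{cl}(B)$. By Lemma 15, it suffices to show that each type with a witness rules out fewer than $p^2$ of them.

Suppose that no partial set of a certain type contains any of $x_1,\dots,x_k$, where $k=p^2$. Let $H$ be a maximal partial set of this type, and let $Y$ be a maximal witness. The cocircuit $A-H$ of $M|A$ meets $P_1$ and $P_2$, so it contains some $x_0\in P_0$. Moreover,
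$$r(H\cap P_0)\ge r(H)-r(H-P_0)\ge r(A)-r(A-P_0)\ge r(P_0)-1.$$
Thus $(H\cap P_0)+x_0$ spans $P_0$. Extend a basis of $H\cap P_0$ to a basis $X$ of $H$. For $1\le i\le k$, the circuit in $X+x_0+x_i$ lies in $P_0\cup P_i$. It contains $x_0$ and some $y_i\in X\cap P_i$.

Consider only words of $C_A$ that are zero on $X-\{y_1,\dots,y_k\}$. On these, any two of the coordinates $x_0,x_i,y_i$ determine the third. Let $u^0$ be the word that is zero on $X+x_0$. For $0\le i\le k$, let $w^i$ have $x_0=1$ and agree with $u^0$ on $x_1,\dots,x_i,y_{i+1},\dots,y_k$.

Each $w^i$ can be completed by a $p^{-2}$ fraction of the words of $C_B$. So there are $i<j$ and $b$ with $(w^i,b),(w^j,b)\in C$.

The set $X\cup Y$ has rank $r(M)-1$, while $A\cup Y$ and $X\cup B$ are spanning. Hence there is a word $(u,b')$ with $x_0=0$ that agrees with $(w^i,b)$ on $X\cup Y$, and it has $b'\ne b$. Obtain $X'$ from $X$ by replacing $y_l$ with $x_l$ for $i<l\le j$. Then $u$ agrees with $w^j$ on $X'$. So $X'\cup Y$ does not span $B$.

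On the other hand, $r(X')=r(A)-1$ and $\sqcap(X',Y)\le1$, so $r(X'\cup Y)\ge r(M)-1$. It follows that $\sqcap(X',Y)=\sqcap(X',B)=1$. By Lemma 15, $X'$ has the given type. But it contains $x_j$, a contradiction. ∎

Without a flower, the two sides interact in only boundedly many ways. For $b\in C_B$, let $U_b=\{a:(a,b)\in C\}$.

**Lemma 17.** *If $B$ contains no flower, then there are boundedly many distinct sets $U_b$.*

*Proof.* Let $I$ be a basis of $M/B$, and let $N=M|B$. For each assignment of values to $I$, each coordinate $e\in A-I$ is a function on $C_B$. The values of all these functions at $b$ determine $U_b$, so it suffices to bound the number of distinct functions.

If $I$ spans $e$, the function is constant. Otherwise its graph is a code for $(M/I)|(B+e)$, and this extension of $N$ is determined by the type of the partial set $I+e$. There are at most $p+2$ such types. It therefore suffices to bound $\nu$ for each such extension.

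Suppose that $\nu$ is large. Choose $h$ so that $\{e,h\}$ is a basis of $A-I$ in $M/I$, and let $M^+=(M/I)|(B+e+h)$. For $S\subseteq B$, let $\gamma(S)$ be the rank of $\{e,h\}$ in $M^+/(B-S)$. Then
$$\lambda_M(S)=\lambda_N(S)+\gamma(S).$$

Apply Lemma 11 with a large parameter $m'$. Its first outcome gives a flower in $B$. So the second holds, and we use its notation. For $i\ge1$, let $D_i$ be the cocircuit of $N$ whose complement is spanned by $T$, $t$ and the $x_j$ with $j\ne i$. This complement spans $\tau$, so $D_i\subseteq P_i$. It does not span $e$, since $x_i$ is tied in $N'$. Thus $\gamma(D_i)=1$.

*Step 1: directions.* Suppose that $S_i\subseteq P_i$ and $\gamma(S_i)=1$ for some set of indices $i\ge1$. We claim that these indices split into at most $p+1$ classes, such that the union of the $S_i$ over each class has $\gamma=1$.

The sets $P_1,\dots,P_{m'}$ are skew in $N^*=(M^+)^*/\{e,h\}$, and $\gamma(S)=\sqcap_{(M^+)^*}(S,\{e,h\})$. In $(M^+)^*$, contract a basis of each $N^*|S_i$. The remaining elements of the $S_i$ lie on the line spanned by $e$ and $h$. For any union of the $S_i$, the rank of its remaining elements equals its value of $\gamma$. By Lemma 3, the line has at most $p+1$ points. This proves the claim.

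If many $P_i$ have $\gamma(P_i)=1$, then the claim gives $m+1$ of them whose union has $\gamma=1$. These form a flower. So many $P_i$ have $\gamma(P_i)=2$.

*Step 2: three cocircuits in each such $P_i$.* Work in $M^+/(B-P_i)$. Here $P_i$ is connected, $\{e,h\}$ is independent, and $H=P_i-D_i$ spans a hyperplane avoiding $e$. Since $H+e$ spans $h$, the restriction to $H$ has a component $K$ such that $(H-K)+e$ does not span $h$. Contract $H-K$. The pair $\{e,h\}$ stays independent. As $K$ is not a separator of $P_i$, there is also an independent pair $\{z,z'\}\subseteq D_i$.

Each of these pairs spans a subset of $K$ of rank at most one. While $r(K)\ge2$, the connected matroid on $K$ therefore has an element spanned by neither pair. Remove such an element by (M1), keeping $K$ connected. Both pairs stay independent.

When $r(K)=1$, we have found a set $S_i$ with $D_i\subseteq S_i\subseteq P_i$ and $\gamma(S_i)=2$, such that $N/(B-S_i)$ has rank two and at least three points. Choose three of its cocircuits $D_i^1=D_i$, $D_i^2$ and $D_i^3$. Each has $\gamma=1$. Applying Step 1 three times and renumbering, we may assume that
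$$\gamma(D_1^j\cup\dots\cup D_{p+1}^j)=1\qquad(j=1,2,3).\tag{1}$$

*Step 3: additivity.* Fix the values on $I$, and a word $c\in C_B$. The words of $C_B$ that agree with $c$ outside $S_1\cup\dots\cup S_{p+1}$ form a product $\Omega_1\times\dots\times\Omega_{p+1}$, with $|\Omega_i|=p^2$. Agreement outside $D_i^j$ divides $\Omega_i$ into $p$ classes, which we call *$j$-lines*. Two lines with different $j$ meet exactly once.

The coordinates $(e,h)$ define a map $\Phi:\prod\Omega_i\to\mathbb F_p^2$ that is bijective in each variable. By (1), it takes only $p$ values on any product of $j$-lines.

Fix the value of $\Phi$ and all variables but two. We obtain a bijection between the two remaining sets that maps $j$-lines to $j$-lines. Let $\theta:\Omega_1\to\Omega_2$ be one such bijection. Moving the third variable along its 1-line gives $p$ bijections $\theta'$. The maps $\theta^{-1}\theta'$ fix every 1-line of $\Omega_1$ and induce a sharply transitive set $\Gamma$ on its 2-lines.

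Each 3-line of $\Omega_1$ defines a bijection from the 2-lines to the 1-lines. These form a sharply transitive set $\Gamma'$, and $\Gamma'\Gamma\subseteq\Gamma'$. By Lemma 4, we can identify $\Omega_1$, and hence every $\Omega_i$, with $\mathbb F_p^2$, so that the lines are the level sets of $u$, $v$ and $v-u$.

A bijection preserving these three families has the form $(u,v)\mapsto(f(u),g(v))$, where $g(u+d)-f(u)$ depends only on $d$. It is therefore $\omega\mapsto a\omega+b$ with $a$ a scalar. So, with the value of $\Phi$ and the other variables fixed, $\omega_1=a_i\omega_i+b$.

Changing one other variable, or the value of $\Phi$, changes $\omega_1$ for every $\omega_i$. Two such maps with different multipliers agree somewhere, so $a_i$ is constant. Hence $\Phi$ is a bijective function of $\omega_1-\sum_{i\ge2}a_i\omega_i$.

Now restrict to the product of the 1-lines through $c$. It consists of the words $w$ that agree with $c$ on $T$, $t$ and the $x_j$ with $j>p+1$. On these words, coordinate $e$ equals
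$$\psi\bigl(\sigma_1(w_{x_1})+\dots+\sigma_{p+1}(w_{x_{p+1}})\bigr)\tag{2}$$
for permutations $\sigma_i$ of $\mathbb F_p$. The function $\psi$ is also a permutation, since $B-D_1$ does not span $e$.

*Step 4: contradiction.* Let $c'$ agree with $c$ on $T$ and all the $x_i$, but not on $t$. For $S\subseteq[p]$, let $X_S=\{y_i:i\in S\}\cup\{x_i:i\notin S\}$. Let $c^S$ be the word that agrees with $c$ on $T+t$ and with $c'$ on $X_S$.

For $i\in S$, the value of $c^S$ at $x_i$ differs from that of $c$, and it does not depend on the rest of $S$. By (2), coordinate $e$ at $c^S$ is $\psi(\alpha_0+\sum_{i\in S}\alpha_i)$, with $\alpha_1,\dots,\alpha_p$ nonzero. By (CD), it equals coordinate $e$ at $c'$ for some $S$ containing $1$.

The distinct words $c^S$ and $c'$ then agree on $T\cup X_S$ and on $e$. So the hyperplane $X_S$ of $N'$ spans $e$. It avoids the tied element $x_1$, a contradiction. ∎

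**Lemma 18.** *For every $k$ there is $s_0$ with the following property. Suppose that $M\in\mathcal S$ and there are at most $k$ distinct sets $U_b$. Then there is $M_B\in\mathcal S$ on a set $A'\cup B$, with $|A'|\le s_0$ and $M_B|B=M|B$, such that every type of a subset of $A$ is the type of a subset of $A'$.*

*Proof.* A *side* is a finite set $A$ with nonempty sets $U_1,\dots,U_k\subseteq\mathbb F_p^A$, where $U_1$ is a code for some matroid. For $X\subseteq A$ and $J\subseteq[k]$, let $n(X,J)$ be the size of the projection of $\bigcup_{j\in J}U_j$ to $X$.

Let $d=p^2+p+1$. Given $T\subseteq A$ and a list $S$ of at most $d$ other elements, record the ratios
$$n(T\cup S_0,J)/n(T,\{1\})\qquad(S_0\subseteq S,\ J\subseteq[k]).$$
Replace each ratio outside $\{1,p,\dots,p^{d+2}\}$ by a blank, and call the resulting table the *signature* of $(T,S)$. There are finitely many signatures. For each set of signatures that is the full set of signatures of some side, choose one such side. Let $s_0$ be the largest size of a chosen side.

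List the sets $U_b$ as $U_1,\dots,U_k$, with repetitions if needed, and write $U_b=U_{j(b)}$. Let $(A';U'_1,\dots,U'_k)$ be the chosen side with the same signatures. Define
$$C'=\{(a',b):b\in C_B,\ a'\in U'_{j(b)}\}.$$
For $Y\subseteq B$ and $y\in C_Y$, let $J_y=\{j(b):b_Y=y\}$. Then $|C_{X\cup Y}|=\sum_y n(X,J_y)$, and similarly for $C'$. In the original side, the ratio for $J_y$ is $p$ raised to the power $r_{M/Y}(T\cup S_0)-r_{M/B}(T)$, so it is never blank.

Consequently, if $(T,S)$ and $(T',S')$ have the same signature and $S_0'$ corresponds to $S_0$, then $|C'_{T'\cup S'_0\cup Y}|/|C_{T\cup S_0\cup Y}|$ is a power of $p$ that does not depend on $S_0$ or $Y$. So $C'$ is a code for a matroid $M_B$, and
$$(M_B/T')|(S'\cup B)\cong(M/T)|(S\cup B)$$
by an isomorphism fixing $B$. Empty lists give the assertion about types. Also, $M$ and $M_B$ have the same minors on at most $d$ elements, so $M_B\in\mathcal S$. Finally, $C'_B=C_B$. ∎

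*Proof of Theorem 14.* Let $k$ be the bound in Lemma 17. Let $s_0$ be given by Lemma 18 for $2^k$, and put $s=\max(s_0,2p+6)$ and $s'=(m+1)s$. Choose an $s$-large partition $(A,B)$ with $B$ minimal.

Suppose that $B$ contains no flower. There are at most $k$ sets $U_b$, and hence at most $2^k$ sets $\{b:(a,b)\in C\}$. Applying Lemma 18 to each side gives $M_B$ on $A'\cup B$ and $M_A$ on $A\cup B'$. The value $\sqcap_M(X,Y)$ depends only on the function $\sqcap_{M_A}(X,\cdot)$ on subsets of $B'$ and the function $\sqcap_{M_B}(\cdot,Y)$ on subsets of $A'$. So the partition, these two matroids and a table of bounded size determine $M$.

Suppose instead that $B$ contains a flower. By minimality, each of its sets has at most $s$ elements. Rename the partition so that $A$ is their union. Then $|A|\le s'$ and $\lambda(A)=2$. Take $x$ from Lemma 16. For every $Y\subseteq B$, the matroids $M|A$ and $M/x$ determine $r(Y)$ and the values $\sqcap(X,Y)$ with $x\in X\subseteq A$. These include $\sqcap(A,Y)$ and the value of every type with a witness. A table of bounded size then gives $\sqcap(X,Y)$ for all $X\subseteq A$. ∎

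## 8 Counting Entropic Matroids

*Proof of Theorem 2.* The second assertion follows from Theorem 5. Let $g(n)$ count the members of $\mathcal S$ on $[n]$. This function is nondecreasing. A matroid that is not 3-connected is a direct sum or a 2-sum of two smaller minors, so it also satisfies the conclusion of Theorem 14. With $\phi(n)=n^{2/3}\log^2n$, Theorems 12 and 14 give
$$g(n)\le2^{O(n\phi(n))}+O(1)\sum_{1\le j\le n/2}n^j\,g(j+s')\,g\bigl(\min(n-1,n-j+s')\bigr).$$

We prove by induction that $g(n)\le2^{Kn\phi(n)}$ for $n\ge2$ and some constant $K\ge1$. For $j<9s'$, the factor $g(j+s')$ is bounded independently of $K$, so the term is at most $O(n^j)2^{K(n-1)\phi(n)}$. For $j\ge9s'$ and large $n$, we have $\phi(j+s')\le0.7\phi(n)$, so the term is at most $n^j2^{K(n-j/10)\phi(n)}$.

Thus the sum contributes at most half of $2^{Kn\phi(n)}$ once $n\ge n_0$, where $n_0$ does not depend on $K$. Choose $K$ large enough for the first term and for all $n<n_0$. ∎

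*Proof of Theorem 1.* Let $a_n$ count the $p$-entropic matroids on $[n]$. Let $t_n$ count those that are 3-connected and have a $\mathrm{PG}(2,p)$-minor. Put $b_n=G_n/(p-1)^{n-1}$ and $u_n=a_n/b_n$.

By Theorem 5 and (M6), each matroid counted by $t_n$ has exactly $(p-1)^{n-1}$ linear codes. So $t_n\le b_n$. By Theorem 2, there are $2^{o(n^2)}$ other 3-connected ones. The number of direct sums and 2-sums is at most
$$\sum_{1\le i\le n/2}2n^{i+1}a_{i+2}a_{n-i}.\tag{3}$$
Hence, for large $n$,
$$u_n\le2+\sum_{1\le i\le n/2}\varepsilon_{n,i}\,u_{i+2}u_{n-i},\qquad\varepsilon_{n,i}=O\bigl(n^{i+1}p^{\,i-i(n-i)/2}\bigr).$$

Since $\sum_i\varepsilon_{n,i}\to0$, induction gives $u_n\le K^{n-2}$ for $n\ge3$ and some constant $K$. It follows that $\sum_i\varepsilon_{n,i}u_{i+2}=O(n^2p^{-n/2})$. Therefore $u_n$ is bounded, and (3) is $O(n^2p^{-n/2})b_n$. Thus
$$a_n=t_n+O(n^2p^{-n/2})\,b_n.$$

It remains to bound $t_n$ from below. A subspace whose matroid is not 3-connected is a direct sum or a 2-sum of two subspaces. The number of these is bounded by (3) with $G$ in place of $a$, which is $O(n^2p^{-n/2})G_n$.

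Next, describe a subspace of dimension $r$ by a basis of its matroid and an $r\times(n-r)$ matrix. Let $d=p^2+p+1$, and choose $\lfloor r/3\rfloor\lfloor(n-r)/d\rfloor$ disjoint blocks of size $3\times d$ in this matrix. If there is no $\mathrm{PG}(2,p)$-minor, then no block equals a fixed matrix representing this plane. Summing over $r$ and the choice of basis leaves at most $p^{n^2/4-\Omega(n^2)}$ such subspaces.

Hence $t_n=(1-O(n^2p^{-n/2}))b_n$. This gives the formula for $a_n$, and Theorem 5 gives the remaining assertion. ∎

## 9 Comments for General Alphabets

Primality enters the counting argument through Lemma 4 and (CD), which together exclude the configurations in Lemmas 10 and 17. For a composite alphabet, subset sums can stay in a proper subgroup, and these proofs fail. We make no claim about that case.

Even for primes, Theorem 2 counts matroids rather than codes. We have not determined whether free spikes of arbitrarily large rank can be $p$-entropic for a fixed prime $p$. Lemma 16 avoids this question by reducing a flower without examining how many codes it has.

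## 10 Application: Entropic Matroids in Secret Sharing

An access structure is *connected* if every participant belongs to a minimal authorized set. By the theorem of Brickell and Davenport [4], such a structure has an ideal perfect scheme with $p$ possible secrets exactly when it is a port of a connected $p$-entropic matroid. This matroid has one additional element for the secret, and the port determines it [17]. The matroids counted by $t_n$ are connected, so the proof of Theorem 1 gives the following.

**Theorem 19.** *Fix a prime $p$. The number of connected access structures on $n-1$ labelled participants that have an ideal perfect scheme with $p$ possible secrets is $(1+O(n^2p^{-n/2}))G_n/(p-1)^{n-1}$. All but an $O(n^2p^{-n/2})$ fraction of them have an ideal linear scheme over $\mathbb F_p$.*
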